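# Ergodic-Risk Constrained Control with Markov Policies: Sharp Limits for Linear Risk Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergodic-risk constrained Linear Quadratic Regulation (LQR) has been formulated over stationary Markov policies. This paper determines the price of that restriction for single-input systems whose risk functional is linear, depends on the input, and has a nonminimum-phase zero. Linear policies then cannot meet a small risk budget $\beta$, whereas one step of memory gives zero risk at finite cost. Let $\rho>1$ be the largest modulus of a zero. For full-rank Gaussian noise and positive definite weights, we prove that every Markov policy meeting the budget, even a nonlinear or time-varying one, has cost at least of order $\beta^{-2}\rho^{2\log^*(1/\beta)}$, where $\log^*$ is the iterated logarithm. A stationary policy attains this order when all other zeros are stable. In general, a time-varying Markov policy attains it with $\rho$ replaced by a larger constant. For Student noise with $\nu>3$ degrees of freedom, the same statements hold with $\log\log(1/\beta)/\log\frac{\nu-1}{2}$ in place of $\log^*(1/\beta)$.

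*Index Terms:* Ergodic-risk; Risk-aware Optimal Control; Markov Policies; Fundamental Limits; Heavy-tailed Noise

## I. Introduction

A controller with good average performance can still produce large surprises. Ergodic-risk, introduced by Talebi and Li [1], measures them through the long-run average conditional variance of a chosen function of the state and the input. The formulation in [1] admits only stationary Markov policies, and its analysis treats linear ones. Strong duality is proved there for quadratic functionals of the state alone. Input-dependent functionals are named as future work, and linear functionals are set aside as the easier case.

For quadratic functionals of the state, there is good reason to expect little from memory. Tsiamis et al. [2] showed that affine state feedback is optimal under a finite-horizon predictive-variance constraint, and Zhao et al. [3] treated the average-cost problem. Later work covers partial observations [4] and temporally coupled states [5]. Other variance criteria are known to favor history-dependent policies [6]. To our knowledge, no lower bound was known on the loss incurred by arbitrary nonlinear Markov policies under an ergodic-risk constraint.

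This paper considers linear input-dependent functionals of a single-input system (Section II). The simplest example asks that the input be predictable one step ahead. When the functional has a nonminimum-phase zero, we prove a lower bound for all Markov policies, in every state dimension, under full-rank Gaussian or Student noise (Section III). We then construct policies that attain it, up to a constant factor when the other zeros are stable and up to the base of the slowly growing factor in general (Section IV). The results show how far the framework of [1] can be pushed for these functionals. Nonlinear Markov policies remove the risk floor of linear ones, but their cost must grow slightly faster than $\beta^{-2}$, although the unrestricted optimum stays bounded.

Several ideas are borrowed. Quantizing the state so that a later decision can read it is the signaling mechanism of Witsenhausen's counterexample [7], [8]; see also [9]. Delchamps [10] analyzed quantized feedback through expanding maps. We use the variation method of Lasota and Yorke [11], Denjoy's insertion of intervals along orbits [12], and the standard device of dithering. The obstruction behind the lower bound is a quantitative relative of arbiter metastability [13], [14]. It differs from the data-rate theorems [15], [16], which also apply to controllers with memory.

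## II. Linear Ergodic-Risk and Problem Setup

Consider the system

$$X_{t+1}=AX_t+BU_t+HW_{t+1},\qquad X_t\in\mathbb R^n,\quad U_t\in\mathbb R .$$

Let $\mathcal F_t$ be generated by the states and inputs up to time $t$. Inputs are causal and square integrable. A policy is *Markov* if $U_t=\pi_t(X_t)$ for measurable maps $\pi_t$, and *stationary* if $\pi_t$ does not depend on $t$. Its cost is

$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^T\big(X_t^\top QX_t+RU_t^2\big).$$

**Assumption 1.** The $W_t$ are i.i.d., centered and nondegenerate. They are either Gaussian or multivariate Student with $\nu>3$ degrees of freedom. The matrix $H$ has full row rank, and $X_0$ is square integrable and independent of the noise.

**Assumption 2.** The pair $(A,B)$ is stabilizable, $Q\succ0$, and $R>0$.

Up to scaling, every linear risk functional that depends on the input has the form

$$g(x,u)=u-K_0x .$$

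As in [1], put $C_t=g(X_t,U_t)-\mathbb E[g(X_t,U_t)\mid\mathcal F_{t-1}]$. The *risk* is the asymptotic conditional variance

$$\gamma_N^2=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[C_t^2\mid\mathcal F_{t-1}].$$

The eigenvalues of $A_0=A+BK_0$ are the invariant zeros of the system from $u$ to $g$. Let $\rho$ be the spectral radius of $A_0$. If $\rho<1$, the gain $K_0$ is stabilizing and has zero risk. We study the nonminimum-phase case $\rho>1$.

**Problem.** Let $J_{\rm M}(\beta)$ be the infimum of $J$ over Markov policies with $\gamma_N^2\le\beta$ almost surely. Let $J_{\rm SM}(\beta)\ge J_{\rm M}(\beta)$ be the same infimum over stationary Markov policies. Determine their growth as $\beta\downarrow0$.

## III. Ergodic-Risk Limits of Markov Policies

Write $Y_t=AX_{t-1}+BU_{t-1}$ for the predicted state, with $Y_0=0$. We begin with two benchmarks.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $\rho>1$. The risk of stabilizing linear policies is bounded away from zero. On the other hand, a linear function of $(X_t,Y_t)$ has zero risk and finite cost.*

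*Proof.* The gain $K$ has risk $(K-K_0)\operatorname{Cov}(HW_1)(K-K_0)^\top$, and no gain near $K_0$ is stabilizing. For the second claim, choose $K$ with $A_0+BK$ Schur stable and put $U_t=K_0X_t+KY_t$. Then $g(X_t,U_t)=KY_t$ is predictable, and $Y_{t+1}=(A_0+BK)Y_t+A_0HW_t$ for $t\geq1$. ∎

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most $1$. Define

$$\ell(x)=\begin{cases}\log^*x&\text{for Gaussian noise,}\\[2pt] \log\log x/\log p,\quad p=(\nu-1)/2,&\text{for Student noise.}\end{cases}$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\rho>1$. There are constants $c,C>0$, depending only on the problem data, such that the following hold for all sufficiently small $\beta>0$.*

*(i) $J_{\rm M}(\beta)\ge c\,\beta^{-2}\rho^{2\ell(1/\beta)}$.*

*(ii) $J_{\rm M}(\beta)\le\beta^{-2}C^{\ell(1/\beta)}$.*

*(iii) If $A_0$ has exactly one eigenvalue of modulus at least $1$, counted with multiplicity, then $J_{\rm SM}(\beta)\le C\beta^{-2}\rho^{2\ell(1/\beta)}$. In this case both $J_{\rm M}(\beta)$ and $J_{\rm SM}(\beta)$ are $\Theta\big(\beta^{-2}\rho^{2\ell(1/\beta)}\big)$.*

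*Remark 5.* The following heuristic guides the proofs. An almost locally constant policy lets the state spread, so it must eventually fold the state space by a large jump. This is affordable only if the state avoids a guard band around the jump. Opening a band in a cloud of width $M$ costs risk about $1/M$, which forces $M\gtrsim1/\beta$. Each band permits a larger jump at the next step, and hence a wider band. A jump of size $M$ becomes affordable after about $\ell(M)$ steps. By then the cloud has grown by the factor $\rho^{\ell(M)}$.

We prove (i) in this section and (ii)–(iii) in Section IV. Replace $U_t$ by $U_t-K_0X_t$ and change state coordinates. This preserves the policy classes and the risk, and changes the stage cost by bounded factors. We may therefore assume $A=A_0$, $g=u$, $H=Q=I$ and $R=1$, and that the noise $W$ has density

$$\varphi(w)\propto e^{-|w|^2/2}\qquad\text{or}\qquad\varphi(w)\propto(1+|w|^2)^{-(n+\nu)/2}.$$

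In both cases,

$$\mathbb E|W|^3<\infty,\qquad\varphi(w)\ge ce^{-|w|^2/2},\qquad|\nabla\log\varphi(w)|\le C(1+|w|).\tag{1}$$

The constants $c,C$ may change from line to line. They never depend on $\beta$ or on the policy.

### A. Local Estimates

Let $W^{(1)}$ be one coordinate of $W$, and put $\omega(d)=\mathbb P(|W^{(1)}|>d/2)$. For $d\ge1$ we have $\omega(d)\ge ce^{-d^2}$ in the Gaussian case and $\omega(d)\ge cd^{-\nu}$ in the Student case.

Fix a smooth probability density $\psi$ supported in the unit ball. For a locally square integrable $\pi$, define

$$V(y)=\operatorname{Var}\pi(y+W)\in[0,\infty],\qquad m=\pi*\psi .$$

**Lemma 6.** *Let $|z-y|\le5$, $r\ge1$ and $|y-y'|\le d$. Then:*

*(i) $|\nabla m(z)|^2\le CV(y)$.*

*(ii) $\int_{|x-z|\le r}|\pi(x)-m(z)|^2dx\le Ce^{r^2}V(y)$.*

*(iii) $\mathbb E|\pi(y+W)-\pi(y'+W)|^2\le9\big(V(y)+V(y')\big)/\omega(d)$.*

*Proof.* Assume the variances are finite, and let $\bar\pi(y)=\mathbb E\pi(y+W)$. By (1),

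$$\int_{|x-z|\le r}|\pi(x)-\bar\pi(y)|^2dx\le Ce^{r^2}V(y).$$

Take $r=1$ and use Cauchy–Schwarz with $\int\psi=1$ and $\int\nabla\psi=0$. This bounds $|m(z)-\bar\pi(y)|^2$ and $|\nabla m(z)|^2$ by $CV(y)$, which gives (i) and (ii).

The function $\min\{\varphi(x-y),\varphi(x-y')\}$ has integral $\omega(|y-y'|)\ge\omega(d)$. Integrate against it the inequality

$$|\bar\pi(y)-\bar\pi(y')|^2\le2|\pi(x)-\bar\pi(y)|^2+2|\pi(x)-\bar\pi(y')|^2.$$

We obtain $|\bar\pi(y)-\bar\pi(y')|^2\le2(V(y)+V(y'))/\omega(d)$. Adding the two centered terms gives (iii). ∎

### B. A Chain of Typical Trajectories

Fix a Markov policy with $J<\infty$ and $\gamma_N^2\le\beta$ almost surely. For $t\ge1$, the state $X_t$ has a positive continuous density, so $\pi_t$ is locally square integrable. Define $V_t$ and $m_t$ from $\pi_t$ as above. Then $\mathbb E[C_t^2\mid\mathcal F_{t-1}]=V_t(Y_t)$.

Let $\eta>0$ be a small constant, let $M$ be the power of two in $(\eta/(2\beta),\eta/\beta]$, and let $N=\lceil2\log_\rho M\rceil$. Move the time origin to an independent uniform time $\tau\in\{N+1,\dots,N+T\}$. For large $T$, the reverse Fatou lemma and the definition of $J$ give

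$$\mathbb E\min\{V_t(Y_t),2^N\}\le2\beta,\qquad\mathbb E|Y_t|^2\le\mathbb E|X_t|^2\le2J,\qquad|t|\le N.\tag{2}$$

We will apply Markov's inequality to sums of values of $V_t$ only at thresholds at most $2^N$, so the truncation is harmless. All constructions below are made conditionally on $\tau$.

Fix a real sequence $(v_t)_{t\in\mathbb Z}$ with $v_{t+1}=Av_t$ and $c\rho^t\le|v_t|\le\rho^t$. One can take $v_t=\operatorname{Re}(\lambda^tv)$, where $|\lambda|=\rho$ and $v$ is a unit eigenvector, chosen real if $\lambda$ is real.

**Lemma 7.** *For small $\eta$, and then small $\beta$, there are random points $Y_0^0,\dots,Y_0^M$ and an event $G$ of probability at least $3/4$ on which*

$$|Y_0^i-Y_0^{i-1}|\le4\quad(1\le i\le M),\qquad|Y_0^M-Y_0^0-Mv_0|\le M^{4/5}.\tag{3}$$

*Moreover, for a constant $C_*$ independent of $\eta$ and for every $i$,*

$$\mathbb P(G,\ Y_0^i\in\cdot\mid\tau)\le C_*\,\mathbb P(Y_0\in\cdot\mid\tau).\tag{4}$$

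*Proof.* We run $M+1$ smoothed trajectories with a common noise. Each is shadowed by a trajectory that uses the actual policy.

*Construction.* Let $\kappa=\|A\|+2|B|+2$. For $-N\le t<0$, put

$$\delta_t=1/(\kappa t^2),\qquad q_t=\lceil\rho^{|t|/2}\rceil .$$

Let $I_t$ be the set of multiples of $q_t$ in $\{0,\dots,M\}$. Since $\rho^N\le\rho M^2$, we have $|I_t|\le CM\rho^{t/2}$. We will choose a large constant $\alpha$, then a small $\epsilon\le1$, and then $\eta$.

Start from $Y_{-N}^i=Y_{-N}$ and $\hat Y_{-N}^i=Y_{-N}+iv_{-N}$. At time $t<0$, draw a fresh copy $\xi_t$ of $W$. Abort unless

$$|\xi_t|\le\alpha|t|^{2/5}\qquad\text{and}\qquad\sum_{i\in I_t}V_t(Y_t^i)\le\epsilon\rho^{t/4}.\tag{5}$$

If (5) holds, put $\hat X_t^i=\hat Y_t^i+\xi_t$ and draw $X_t^i$ uniformly from

$$S_t^i=\{x:\ |x-\hat X_t^i|\le\delta_t,\ |\pi_t(x)-m_t(\hat Y_t^i)|\le\delta_t\}.$$

Then set

$$\hat Y_{t+1}^i=A\hat X_t^i+Bm_t(\hat Y_t^i),\qquad Y_{t+1}^i=AX_t^i+B\pi_t(X_t^i).$$

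Let $G_t$ be the event that there is no abort before time $t$, and let $G=G_0$.

*Geometry.* We show by induction that the construction is well defined and that, on $G_t$,

$$|Y_t^i-\hat Y_t^i|\le(|t|+1)^{-2},\qquad|\hat Y_t^i-\hat Y_t^{i-1}-v_t|\le\rho^t.\tag{6}$$

Both bounds hold at $t=-N$, because $M\rho^{-N}\le1/M$. Suppose they hold up to time $t$ and that (5) holds.

For $i\geq1$, let $i'$ be the largest element of $I_t$ smaller than $i$. The segment from $\hat Y_t^{i-1}$ to $\hat Y_t^i$ lies within $2\rho^tq_t+1\le5$ of $Y_t^{i'}$. By Lemma 6(i),

$$|m_t(\hat Y_t^i)-m_t(\hat Y_t^{i-1})|\le C\rho^t\,V_t(Y_t^{i'})^{1/2}\le C\sqrt\epsilon\,\rho^{9t/8}.\tag{7}$$

Since $\|A^j\|\le C(j+1)^n\rho^j$, summing the effects of these differences gives

$$|\hat Y_{t+1}^i-\hat Y_{t+1}^{i-1}-v_{t+1}|\le C\sqrt\epsilon\,\rho^t\sum_{s<0}|s|^n\rho^{s/8}\le\rho^{t+1}$$

for small $\epsilon$.

By Lemma 6(ii), the part of the $\delta_t$-ball around $\hat X_t^i$ that lies outside $S_t^i$ has volume at most

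$$C\delta_t^{-2}\exp\!\big((\alpha|t|^{2/5}+1)^2\big)\,\epsilon\rho^{t/4}.$$

The last factor decays exponentially in $|t|$, and the others grow subexponentially. For small $\epsilon$, uniformly in $t<0$, the set $S_t^i$ therefore fills at least a fraction $1-1/(2t^2)$ of the ball. Finally, $|Y_{t+1}^i-\hat Y_{t+1}^i|\le\kappa\delta_t=t^{-2}$. This proves (6), and with it the first part of (3).

By (5), (7) and Cauchy–Schwarz,

$$|m_t(\hat Y_t^M)-m_t(\hat Y_t^0)|\le C\rho^t(Mq_t\rho^{t/4})^{1/2}\le C\rho^tM^{3/4}.$$

Hence $|Y_0^M-Y_0^0-Mv_0|\le2+CN^{n+1}M^{3/4}\le M^{4/5}$ for small $\beta$.

*Domination.* Condition on the whole construction before time $t$, and suppose $G_t$ holds. When there is no abort, $\xi_t$ has norm at most $\alpha|t|^{2/5}$ and differs from $X_t^i-Y_t^i$ by at most $2t^{-2}$. By (1), the values of $\varphi$ at these two vectors differ by a factor at most $\exp(C|t|^{-8/5})$.

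Combine this with the lower bound on the volume of $S_t^i$. On the event of no abort, the pair $(\hat X_t^i,X_t^i)$ has sub-density at most

$$\exp(C|t|^{-8/5})\,\varphi(x-Y_t^i)\,\frac{\mathbf 1\{|\hat x-x|\le\delta_t\}}{\operatorname{vol}\{|w|\le\delta_t\}}.$$

Integrating out $\hat x$ leaves $\exp(C|t|^{-8/5})$ times the true transition density. These factors have a finite product $C_*$, which depends only on $\alpha$ and the data. Thus

$$\mathbb P(G_t,\ Y_t^i\in\cdot\mid\tau)\le C_*\,\mathbb P(Y_t\in\cdot\mid\tau),\qquad -N\le t\le0,$$

which includes (4).

*Probability of aborting.* By this domination, (1), (2) and Markov's inequality,

$$\mathbb P(G^c)\le\sum_{t=-N}^{-1}\left(\frac{\mathbb E|W|^3}{\alpha^3|t|^{6/5}}+\frac{2C_*\beta|I_t|}{\epsilon\rho^{t/4}}\right).$$

The first terms sum to at most $1/8$ for large $\alpha$. The second terms sum to at most $CC_*\eta/\epsilon$, which is at most $1/8$ for small $\eta$. ∎

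### C. Proof of Theorem 4(i)

We show that the policy needs $\ell(1/\beta)-O(1)$ further steps before it can fold the chain.

For $t\ge0$, run all the points under the actual policy with a fresh common noise:

$$U_t^i=\pi_t(Y_t^i+\xi_t),\qquad Y_{t+1}^i=A(Y_t^i+\xi_t)+BU_t^i.$$

By the Markov property, (4) continues to hold with $Y_t^i$ and $Y_t$ in place of $Y_0^i$ and $Y_0$.

*Scales.* Define

$$d_t=4\kappa^t,\qquad E_t(r)=\frac{10^3\,4^t}{r\,\omega(rd_t)},\qquad e_t=E_t(1).$$

Let $r_0=1$, and let $r_{t+1}$ be the least power of two that is at least

$$\max\Big\{r_t,\ e_t,\ \sqrt{2e_tE_t(r_t)}\Big\}.$$

For Gaussian noise, $z_t=r_td_t$ satisfies $z_{t+1}\le\exp(Cz_t^2)$. Then $y_t=3Cz_t^2$ satisfies $y_{t+1}\le e^{y_t}$, so $\log^*r_t\le t+O(1)$. For Student noise, $r_{t+1}\le C^{t+1}r_t^p$, so $\log r_t\le Cp^t$. In both cases there is an integer

$$k=\ell(1/\beta)-O(1)\le N\qquad\text{with}\qquad r_k\le\sqrt M.$$

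*A good event.* For a power of two $r\le M$, an *$r$-block* is a pair $(i-r,i)$ where $i\in\{r,2r,\dots,M\}$. Its *input difference* at time $t$ is $|U_t^i-U_t^{i-r}|$. It is *short* at time $t$ if $|Y_t^i-Y_t^{i-r}|\le rd_t$.

Fix $0\le t<k$ and $r\in\{1,r_t\}$. By (2) and domination, the inequality $\sum_{r\mid i}V_t(Y_t^i)\le2^t/r$ fails on $G$ with probability at most $4C_*\eta2^{-t}$. When it holds, Lemma 6(iii) and Markov's inequality give

$$\sum_{\text{short }r\text{-blocks}}|U_t^i-U_t^{i-r}|^2\le E_t(r),\tag{8}$$

except with conditional probability at most $0.018\cdot2^{-t}$. For small $\eta$, there is therefore an event $G'\subset G$ of probability at least $1/2$ on which all the inequalities (8) hold. We work on $G'$.

*The chain stays connected at scale $r_t$.* Call a $1$-block *broken* once its input difference has exceeded $1$. By (3) and the choice of $\kappa$, a $1$-block not broken before time $t$ is short at time $t$. By (8), at most $e_t$ blocks break at time $t$. Since $e_{t+1}\ge4e_t$, at most $2e_t$ have broken by the end of step $t$.

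We claim that every $r_t$-block is short at time $t$, for $t\le k$. This holds at $t=0$ by (3). Assume it at a time $t<k$.

At most $2e_t$ of the $r_t$-blocks contain a $1$-block broken by the end of step $t$. By (8) and Cauchy–Schwarz, their input differences sum to at most $\sqrt{2e_tE_t(r_t)}\le r_{t+1}$. Every other $r_t$-block has input difference at most $r_t$. So each $r_{t+1}$-block has input difference at most $2r_{t+1}$, and at time $t+1$ its endpoints are at distance at most

$$r_{t+1}(\|A\|d_t+2|B|)\le r_{t+1}d_{t+1}.$$

This proves the claim.

*Conclusion.* Apply the same decomposition to the whole chain, now using (8) and Cauchy–Schwarz on the unbroken $1$-blocks. Since $e_t\le r_{t+1}\le\sqrt M$,

$$|U_t^M-U_t^0|\le\sqrt{Me_t}+r_{t+1}\le2M^{3/4},\qquad0\le t<k.$$

Together with (3), this gives

$$|Y_k^M-Y_k^0-Mv_k|\le C\kappa^kM^{4/5}=o(M).$$

Thus $|Y_k^M-Y_k^0|\ge cM\rho^k$ on $G'$. By domination and (2),

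$$\tfrac12c^2M^2\rho^{2k}\le2\,\mathbb E\big[\mathbf 1_G(|Y_k^M|^2+|Y_k^0|^2)\big]\le8C_*J.$$

Since $M>\eta/(2\beta)$ and $k=\ell(1/\beta)-O(1)$, part (i) follows. ∎

## IV. Policies That Attain the Limit

The Schur stable modes contribute at most $C(1+\limsup_t\mathbb EU_t^2)$ to the cost, so we discard them. We may then assume that $A$ is invertible, $(A,B)$ is controllable, and the noise is again in the standard form above.

Both constructions use a large scale $L$ and the same guard widths. Put

$$\Phi(h)=\mathbb E\big(|W^{(1)}|-h/2\big)_+ .$$

Let $\Gamma(h)=\log h$ for Gaussian noise and $\Gamma(h)=h^{1/p}$ for Student noise. In both cases $h^2\Phi(\Gamma(h))\le C$ for $h\ge1$. Fix $h_*\ge e$ such that $\Gamma(h)\le h/(2\rho)$ for $h\ge h_*$.

Set $h_{-1}=L$, and set $h_j=\Gamma(h_{j-1})$ as long as $h_{j-1}>h_*$. At the first index $k$ with $h_{k-1}\le h_*$, put $h_k=0$ and stop. Then

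$$k=\ell(L)+O(1),\qquad h_j\le\frac{h_{j-1}}{2\rho},\qquad h_{j-1}^2\Phi(h_j)\le C\quad(0\le j\le k).\tag{9}$$

Also $h_0\le L^{1-c}$, and $C^k=L^{o(1)}$ for each constant $C$.

### A. Time-Varying Policies: Proof of Theorem 4(ii)

In this subsection, $\Lambda$ denotes a quantity of the form $C^k$ that may change from line to line.

*Schedule.* Divide time into periods of $n$ rounds. Each round has $k+1$ slots of $n$ steps, labeled $j=k,k-1,\dots,0$ in time order. Within a period, count time from $0$ to $P=n^2(k+1)$, and put $Z_t=A^{-t}X_t$ and $b_t=A^{-t-1}B$. Then

$$Z_{t+1}=Z_t+b_tU_t+A^{-t-1}W_{t+1}.$$

By controllability, for every vector $f$, each slot contains a time with $|f^\top b_t|\ge|f|/\Lambda$. We can therefore choose a time $t_i$ in slot $0$ of round $i$ such that $b_{t_i}$ is at distance at least $1/\Lambda$ from the span of $b_{t_1},\dots,b_{t_{i-1}}$. The dual basis $f_1,\dots,f_n$ satisfies $1/\Lambda\le|f_i|\le\Lambda$.

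In every other slot of round $i$, choose a time with $|f_i^\top b_t|\ge1/\Lambda$. The input is zero except at the chosen times.

Between consecutive chosen times of round $i$, the noise $\zeta$ added to $f_i^\top Z$ is a sum of at most $2n$ scaled copies of $W^{(1)}$. Choose $\mu=C^k\ge1$ so that each scale factor is at most $\mu/(2n)$. By Jensen's inequality,

$$\mathbb E\,\phi(|\zeta|/\mu)\le\mathbb E\,\phi(|W^{(1)}|)\quad\text{for every nondecreasing convex }\phi.\tag{10}$$

*Policy.* Let $L_j=\mu(L+2h_j)$ for $0\le j\le k$, and let $L_{-1}=0$. Give each round an independent offset $\vartheta$, uniform on $[0,L_k]$. At the chosen time in slot $j$ of round $i$, write

$$f_i^\top Z_t-\vartheta=L_jq_j+R_j,\qquad q_j\in\mathbb Z,\quad R_j\in[-L_j/2,L_j/2),$$

and apply

$$U_t=(L_{j-1}-L_j)\,q_j/(f_i^\top b_t).$$

For fixed offsets, this is a Markov policy.

*Cost.* In slot $j$ we have $|U_t|\le\Lambda(h_{j-1}/L)(|Z_t|+L)$. The gains for $j\ge1$ are at most $\Lambda h_0/L=o(1)$, and only $n$ inputs per period have $j=0$. Hence all states and inputs in the period are bounded by $\Lambda\Xi$, where $\Xi=|X_0|+L+\sum_{t=1}^P|W_t|$.

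The input at $t_i$ reduces $f_i^\top Z$ to $\vartheta+R_0$ plus noise. The later inputs at the times $t_{i'}$ do not change this coordinate. Therefore

$$|X_P|\le\Lambda\Big(L+\sum_{t=1}^P|W_t|\Big)+\Lambda\frac{h_0}{L}\,\Xi .$$

For large $L$, the coefficient of $|X_0|$ is below $1/2$. It follows that $J\le\Lambda L^2$ for every sequence of offsets.

*Risk.* Condition on everything before the current period. The residual $R_k$ is uniform. For $j<k$,

$$L_jq_j+R_j=L_jq_{j+1}+R_{j+1}+\zeta,$$

with $\zeta$ independent of $R_{j+1}$. Since $L_j\ge L_{j+1}$, induction shows that each $R_j$ has density at most $1/L_k$.

Given $\zeta$, the event $q_j\ne q_{j+1}$ confines $R_{j+1}$ to an interval of length at most $(|\zeta|-\mu h_j/2)_+$. Also $|q_j-q_{j+1}|\le1+|\zeta|/L_k$. By (10),

$$\mathbb E(q_j-q_{j+1})^2\le\frac CL\big(\Phi(h_j)+L^{-2}\big).$$

The same bound holds for $j=k$ if $q_{k+1}$ is defined by applying the slot-$k$ rounding to $Y_t$ in place of $X_t$.

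For fixed offsets, $q_{j+1}$ is known before $q_j$ is computed. By (9), the conditional variance of each input therefore has mean at most

$$\Lambda h_{j-1}^2\big(\Phi(h_j)+L^{-2}\big)/L\le\Lambda/L.$$

For fixed $L$, these conditional variances are uniformly bounded, since each $\pi_t$ is a linear map plus a bounded one. The strong law for bounded martingale differences, applied period by period, gives $\gamma_N^2\le\Lambda/L$ almost surely. By Fubini's theorem, this holds for some deterministic sequence of offsets.

Take $L=\beta^{-1}C^{\ell(1/\beta)}$ with $C$ large. For small $\beta$ we have $L\le\beta^{-2}$, so $k\le\ell(1/\beta)+O(1)$. Part (ii) follows. ∎

### B. A Counting Lemma

A stationary policy has neither a clock nor fresh offsets. We will obtain the density bound from the expansion of the closed loop instead.

Fix $a>1$ and $1\le\Delta\le L/(4a)$. Call an odd map $F$ on a bounded symmetric interval a *$\Delta$-sawtooth* if the interval splits into consecutive intervals $\mathcal I_i=-\mathcal I_{-i}$, called *branches*, with two properties:

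- For $i\ge1$, the boundary between $\mathcal I_{i-1}$ and $\mathcal I_i$ is within $\Delta$ of $iL/a$.
- On $\mathcal I_i$, the map $F$ is strictly increasing and $|F(x)-(ax-iL)|\le\Delta$.

**Lemma 8.** *Let $F$ be a $\Delta$-sawtooth, let $I$ be a bounded interval, and let $m\le L/\Delta$. Let $w_1,w_2,\dots$ be independent with $\mathbb E|w_t|\le\Delta$. Let $N_m$ count the branch sequences of $(x_0,\dots,x_{m-1})$ among the orbits $x_{t+1}=F(x_t)+w_{t+1}$ that start in $I$ and stay in the domain at these times. Then*

$$\mathbb EN_m\le m+1+Ca^m(|I|+\Delta)/L,$$

*where $C$ depends only on $a$.*

*Proof.* We maintain $n_t$ intervals of total length $\lambda_t$, all but at most one of which contain $0$. Each realized branch sequence of length $t$ has its own interval, which covers the corresponding points $x_t$. We start with $I$ as the exceptional interval.

An interval $K$ has one child for each branch $\mathcal I_i$ that it meets, namely

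$$a(K\cap\mathcal I_i)-iL+[-\Delta,\Delta]+w_{t+1}.$$

The branch boundaries are at least $L/(2a)$ from each other and from $0$. So $K$ has at most $1+2a|K|/L$ children if it contains $0$, and at most one more otherwise.

Among the children of the exceptional interval, the one with least $|i|$ stays exceptional. Every other child comes from a piece whose closure contains either $0$ or the inner endpoint of its branch. Such a child lies within $a\Delta+|w_{t+1}|$ of $0$, and we enlarge it to contain $0$. Thus

$$n_{t+1}\le n_t+1+2a\lambda_t/L,\qquad\lambda_{t+1}\le a\lambda_t+(C\Delta+|w_{t+1}|)\,n_{t+1},$$

and $n_{t+1}$ is independent of $w_{t+1}$. With $u_t=\max_{s\le t}a^{-s}\mathbb E\lambda_s$, we obtain

$$\mathbb En_{t+1}\le t+2+Ca^tu_t/L,\qquad u_{t+1}\le(1+C\Delta/L)u_t+C\Delta(t+2)a^{-t}.$$

Hence $u_t\le C(|I|+\Delta)$ for $t\le L/\Delta$, and the lemma follows. ∎

### C. Stationary Policies: Proof of Theorem 4(iii)

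After rescaling the input, the remaining system is the scalar system $X_{t+1}=aX_t+U_t+W_{t+1}$ with $|a|=\rho$. We construct an odd policy $\pi$ for $a=\rho$. For $a=-\rho$, use $-\pi$; then $(-1)^tX_t$ is the same chain, because the noise is symmetric.

Fix $\theta\in(0,1)$ with $h_0=o(L^\theta)$ and, for Student noise, $\nu\theta>3$. Put $s=L^\theta$.

*Step 1: a sawtooth with separated cuts.* For a shift $0\le\sigma=o(L)$, define on $(-2L,2L)$

$$T(z)=az-L\operatorname{sgn}(z)\big\lfloor(a|z|+\sigma)/L\big\rfloor .$$

Let $D_0$ be its set of discontinuities, let $D_j=T^{-j}D_0$, and let $D=\bigcup_{j=0}^kD_j$. The one-sided limits of $T$ at points of $D_0$ are the *critical values* $\pm\sigma$ and $\pm(L-\sigma)$.

We choose $\sigma\le C^ks$ so that $0$ and all critical values are at distance at least $a^ks$ from $D$. For $0$ and $\pm\sigma$ this is automatic, because every $z\in D$ has $|z|\ge a^{-k-1}(L-\sigma)$.

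For the other two values, solve $T^jz\in D_0$ for $z$. This gives $z=z^\circ\pm\sigma a^{-j-1}$, where $z^\circ$ belongs to a set of at most $C^k$ numbers independent of $\sigma$. For each such expression, the condition $|L-\sigma-z|<a^ks$ confines $\sigma$ to an interval of length at most $2a^ks/(1-1/a)$. Some $\sigma\le C^ks$ avoids all these intervals, and $D$ is symmetric.

The sets $D_0,\dots,D_k$ are then disjoint, since $T(D_0)=\{\pm\sigma\}$ misses $D$. Their points are also at least $s$ apart. To see this, take consecutive points of $D$, lying in $D_i$ and $D_j$ with $i\le j$. The map $T^{i+1}$ is affine between them.

- If $i=j$, then $T^i$ sends them to distinct points of $D_0$. Their distance is at least $a^{-i-1}L\ge s$.
- If $i<j$, then $T^{i+1}$ maps the interval between them onto an interval joining a critical value to a point of $D$. Their distance is at least $a^{k-i-1}s\ge s$.

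The map $T$ is a $\Delta$-sawtooth with $\Delta=C^ks$, and $T^j$ is injective on the points that share a branch sequence. Lemma 8 with zero noise gives

$$|D_j|\le Ca^j,\qquad0\le j\le k.\tag{11}$$

*Step 2: inserting guard bands.* Put $h(z)=h_j$ on $D_j$ and $h(z)=0$ elsewhere. Let $\chi$ be the odd function with

$$\chi(z)=z+h(z)+2\sum_{0<z'<z}h(z'),\qquad z>0.$$

It replaces each $z\in D_j$ by a *band* of half-width $h_j$ centered at $\chi(z)$. It does not decrease distances, and $|\chi(z)-z|\le Ca^kh_0$.

Let $z<z'$ be consecutive points of $D\cup\{\pm2L\}$. The interval $T((z,z'))$ misses $D_0,\dots,D_{k-1}$. Hence $\chi\circ T\circ\chi^{-1}$ is affine with slope $a$ on $\chi((z,z'))$. Define $F$ on $(\chi(z),\chi(z'))$ as its affine extension.

At band centers, define $F$ by continuity from the side away from $0$. Outside $\mathcal D=(-\chi(2L),\chi(2L))$, put $F=0$. The policy is

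$$\pi(x)=F(x)-ax,$$

so that $Y_{t+1}=F(X_t)$. For large $L$, it has three properties.

(a) On $\mathcal D$, the policy is piecewise constant. Its jump at $\chi(z)$ is $2(h_{j-1}-ah_j)>0$ if $z\in D_j$ with $j\ge1$, and is $O(L)$ if $z\in D_0$. In both cases the jump has size at most $Ch_{j-1}$.

(b) We have $|F|\le3L/2$, and $F$ is a $\Delta$-sawtooth on $\mathcal D$ with $\Delta=C^ks$. This follows from (a) and the bound on $|\chi(z)-z|$.

(c) For $z\in D_j$, the range of $F$ stays at distance at least $h_j/2$ from $\chi(z)$.

To check (c), note that points outside the bands are mapped outside the bands of positive width. For $j\ge1$, the two halves of a $D_j$-band are mapped into a $D_{j-1}$-band, within $ah_j\le h_{j-1}/2$ of its ends. The halves of a $D_0$-band are mapped within $ah_0=o(s)$ of the $\chi$-image of a critical value, which is far from all bands.

*Step 3: the invariant density.* Since $F$ is bounded and $\varphi$ is positive and continuous, all transition laws of the closed loop dominate one nonzero measure. Such a chain has a unique invariant law, and time averages of integrable functions converge almost surely from every initial law [17, Chs. 16–17].

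The invariant density $f$ is a convolution with $\varphi$. It is therefore continuous, vanishes at infinity, and has finite total variation $\operatorname{TV}(f)$. Its mass outside $\mathcal D$ is at most $\mathbb P(|W|\ge L/2)\le CL^{-3}$. We claim that

$$\|f\|_\infty\le C/L.\tag{12}$$

Restricting $f$ to the affine pieces of $F$ adds at most $2(|D|+1)\|f\|_\infty$ to the sum of the variations. Pushing each piece forward divides its variation by $a$, and convolution does not increase variation. The mass outside $\mathcal D$ adds at most $CL^{-3}$. Invariance and (11) thus give

$$\operatorname{TV}(f)\le Ca^k\|f\|_\infty+CL^{-3}.\tag{13}$$

Next, write $f=\int_0^\infty\mathbf 1\{f>u\}\,du$ and split each superlevel set into intervals. Their number integrates over $u$ to $\operatorname{TV}(f)/2$, and their total length integrates to $1$.

Run the chain for $m=\lceil2\log_aL\rceil\le L/\Delta$ steps. For fixed noise and a fixed branch sequence, the map $x_0\mapsto x_m$ is injective and piecewise affine with slope $a^m$. Lebesgue measure on an interval, restricted to the orbits that stay in $\mathcal D$, is therefore sent to a density at most $a^{-m}N_m$. Under $f$, the orbits that leave $\mathcal D$ before time $m$ contribute at most $Cm\|\varphi\|_\infty L^{-3}$ to the density. Invariance and Lemma 8 give

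$$\|f\|_\infty\le\frac CL+C\Big((m+1)a^{-m}+\frac\Delta L\Big)\operatorname{TV}(f).$$

Substitute (13). Since $a^k\Delta/L\to0$ and $a^{k-m}(m+1)\to0$, this proves (12).

*Step 4: risk and cost.* Let $X$ have density $f$, let $Y=F(X)$, and let $W$ be independent of $X$. The number of branches is bounded. By (12), the law of $Y$ therefore has density at most $C/L$, apart from an atom at $0$. By the ergodic theorem,

$$\gamma_N^2=\mathbb EV(Y)\le\mathbb E|\pi(Y+W)-\pi(Y)|^2\quad\text{almost surely.}$$

The event $|W|\ge s$ contributes at most $C\,\mathbb E[(L+|W|)^2;|W|\ge s]\le C/L$, by the choice of $\theta$.

On the complementary event, both $Y$ and $Y+W$ lie in $\mathcal D$. At most one jump lies between them, and none does if $Y=0$. By (c), a given jump $\chi(z)$ with $z\in D_j$ is crossed on this event with probability at most

$$\frac CL\int_{h_j/2}^\infty\mathbb P(|W|\ge y)\,dy=\frac CL\,\Phi(h_j).$$

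Using (a), (9) and (11),

$$\gamma_N^2\le\frac CL+\frac CL\sum_{j=0}^ka^jh_{j-1}^2\Phi(h_j)\le\frac{C\rho^{\ell(L)}}{L}.$$

Property (b) gives $J\le CL^2$.

Take $L=C'\beta^{-1}\rho^{\ell(1/\beta)}$. For small $\beta$ we have $L\le\beta^{-2}$, so $\ell(L)\le\ell(1/\beta)+C$ with $C$ independent of $C'$. A large $C'$ makes the risk at most $\beta$, and part (iii) follows. ∎

### D. An Example

Consider $X_{t+1}=2X_t+U_t+W_{t+1}$ with $g=u$, $Q=R=1$ and unit noise variance. The table gives the optimal cost as $\beta\downarrow0$. The value $\nu=5$ is the one used in the experiments of [1].

| Policy class | Gaussian noise | Student noise, $\nu=5$ |
|---|---|---|
| Stationary linear | infinite for $\beta\le1$ | infinite for $\beta\le1$ |
| Markov, stationary or not | $\Theta\big(\beta^{-2}4^{\log^*(1/\beta)}\big)$ | $\Theta\big(\beta^{-2}\log^2(1/\beta)\big)$ |
| One bit of memory | $O(\log(1/\beta))$ | $O(\beta^{-2/3})$ |
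| Remembers $Y_t$ | at most $21$ | at most $21$ |

The first row holds because a stabilizing gain has $|K|>1$. The second is Theorem 4. The last uses $U_t=-2Y_t$, which has zero risk.

For the third row, use two staggered grids, in the spirit of the overlapping bins of [9]. The stored bit selects a grid, $L\mathbb Z$ or $L(\mathbb Z+\frac12)$, that has a point within $L/4$ of $Y_t$. The input is $-2$ times the point of that grid nearest to $X_t$, so $|Y_{t+1}|\le L$ and $J=O(L^2)$. The input equals a predictable value whenever $|W_t|<L/4$, and otherwise differs from that value by at most $10|W_t|$. The risk is thus at most $100\,\mathbb E[W^2;|W|\ge L/4]$, and choosing $L$ to make this at most $\beta$ gives the stated bounds.

## V. Conclusions

We studied linear risk functionals with a nonminimum-phase zero, for single-input systems under full-rank Gaussian or Student noise with $\nu>3$. In this setting the best Markov cost at risk level $\beta$ is $\beta^{-2}2^{\Theta(\ell(1/\beta))}$. When the other zeros are stable, it is $\Theta(\beta^{-2}\rho^{2\ell(1/\beta)})$, and stationary policies attain this order. No optimization method over Markov policies can do better, while one step of memory keeps the cost bounded.

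With several zeros on or outside the unit circle, the exact base of the slowly growing factor and a stationary construction remain open. The cases $\rho=1$ and $2<\nu\le3$ are not treated here, and no claim is made for quadratic risk functionals.
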